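# Conditionally tight bounds for globally solving k-means on overlapping Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A global k-means solver returns a clustering together with a lower bound that is valid on every input. We study what this costs when the clusters overlap. The data are $n=\lceil d^A\rceil$ points, $A>2$, from a mixture of a fixed number of unit-variance spherical Gaussians in $\mathbb R^d$. The distances between the means are comparable, and the smallest is $\sqrt{a\log d}$ with $0<a<4$. For every $\delta>0$ we give an algorithm that, with high probability, reaches the optimality gap $d^{2-3a/8+\delta}/n$ in polynomial time and gap zero in time $\exp(d^{1-a/4+\delta})$. Conversely, for two equally weighted clusters, a solver reaching the gap $d^{2-3a/8-\delta}/n$ in time $\exp(d^{1-a/4-\delta})$ would refute the conjectured hardness of detection in the spiked Wishart model. Under that conjecture both exponents are optimal. The lower bound concerns certification, and does not apply to heuristics that return no valid bound.

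## 1 Introduction

### 1.1 Background

Let $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. A *labeling* is a map $\pi$ from $\{1,\dots,n\}$ onto $\{1,\dots,k\}$. Writing $y_j$ for the centroid of the points with label $j$, the k-means problem is

$$F^*=\min_\pi F(\pi),\qquad F(\pi)=\sum_{i=1}^n\|x_i-y_{\pi(i)}\|^2. \tag{1}$$

Ryner, Kronqvist and Karlsson [1] treat (1) as concave minimization over a polytope. They refine an outer approximation until the upper and lower bounds agree to a given tolerance, and they prove convergence without a rate. Their experiments on Gaussian mixtures show that the work grows quickly with the dimension and falls sharply as the clusters are pulled apart.

We ask how dimension, separation and tolerance trade off for the best possible solver. In the regime studied here, with separation $\Delta$, the answer is governed by the effective dimension $d\,e^{-\Delta^2/4}$.

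### 1.2 Contributions

All results concern the mixture model of Section 2.1, where $k$ is fixed, $\Delta^2=a\log d$ with $0<a<4$, and $n=\lceil d^A\rceil$ with $A>2$. They hold with probability tending to one, for every $\delta>0$.

- We give a solver that reaches the gap $d^{2-3a/8+\delta}/n$ in polynomial time. It finds and certifies the exact optimum in time $\exp(d^{1-a/4+\delta})$ (Theorem 3.1).
- For two equally weighted clusters, we reduce spiked Wishart detection to global k-means. Under Conjecture 4.1, no solver reaches the gap $d^{2-3a/8-\delta}/n$ in time $\exp(d^{1-a/4-\delta})$ (Theorem 4.2). The complexity therefore jumps from polynomial to that of exact solution at a single exponent of the tolerance.
- For the same two clusters, outer approximations of the kind used in [1] need $\exp(\Omega(d/\log d))$ inequalities, unconditionally (Proposition 4.6).

### 1.3 Related work

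In the worst case, (1) can be solved in time $O(n^{kd+1})$ [2]. For $k=2$ it is NP-hard [3] and W[1]-hard in the parameter $d$ [4].

On random data, optimality is usually certified by a convex relaxation [5, 6, 7]. Chen and Yang [8] showed that, for equal cluster sizes, the semidefinite relaxation recovers the generating labels down to the exact recovery threshold. In our range of dimensions that threshold is $\Delta^2\sim8\log n$. Our separations are smaller, and polynomially many points lie closer to a wrong mean. Estimating the labels is nevertheless easy [9], so the obstruction here differs from the barriers to estimation studied in [10]. For graph bisection, Coja-Oghlan [11] certified optima that differ from the planted solution. We know of no earlier subexponential algorithm or hardness result for global k-means in our regime.

Several tools are borrowed. The local search is Hartigan's method [12]. Proposition 2.2 is a standard spectral argument [13, 14], and Lemma 3.2 uses the isolation technique in the style of Beier and Vöcking [15].

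The closest precursor of the lower bound is the work of Bandeira, Kunisky and Wein [16]. They derived hardness of certification for the Sherrington–Kirkpatrick model without external field from the spiked Wishart model. We use their planting as a subroutine, together with a version of Bolthausen's iteration and conditioning argument [18].

### 1.4 Introduction to the method and structure of the paper

The cost has density about $\rho=e^{-\Delta^2/8}$ at a cluster boundary: roughly $s$ points can each change label at a cost below $s/(\rho n)$. Relabeling these points changes their individual costs by about $\sqrt{sd}/n$. The two quantities meet at $s=\rho^2d$. Larger changes can be excluded by a certificate, while the remaining points interact like a spin glass.

Section 2 derives the certificate, and Section 3 shows that it leaves a search radius of about $\rho^2d$. Section 4 isolates the spin glass inside a genuine sample and hides an unusually good solution in it.

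## 2 Problem formulation and proposed algorithm

### 2.1 Solvers and the data model

A *global solver with tolerance $\epsilon$* is an algorithm, possibly randomized, with the following property. Whenever it stops, on any input, it returns a labeling of cost $U_{\rm bound}$ and a number $L_{\rm bound}\le F^*$ with $U_{\rm bound}-L_{\rm bound}\le\epsilon$. We count real arithmetic operations, and allow Gaussian sampling and eigendecompositions at polynomial cost.

The data are $x_i=\mu_{z_i}+g_i$. The labels $z_i$ are i.i.d. with fixed positive probabilities, and the $g_i\sim\mathcal N(0,I_d)$ are independent of each other and of $z$. For fixed $k\ge2$, $\kappa\ge1$, $0<a<4$ and $A>2$, we assume

$$\Delta\le\|\mu_j-\mu_l\|\le\kappa\Delta\quad(j\ne l),\qquad \Delta^2=a\log d,\qquad n=\lceil d^A\rceil. \tag{2}$$

Limits are taken as $d\to\infty$, and "whp" means with probability $1-o(1)$. Constants $C,c>0$ depend only on fixed parameters. The symbols $\lesssim$ and $\tilde O$ hide powers of $\log d$. Matrix norms without a subscript are spectral norms. The distance between labelings is the Hamming distance.

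### 2.2 Expansion around a labeling

Fix a labeling $\pi$ with centroids $y_j$ and cluster sizes $n_j\ge2$. Moving point $i$ from $j=\pi(i)$ to $l\ne j$ changes the cost by

$$H_{il}=\frac{n_l}{n_l+1}\|x_i-y_l\|^2-\frac{n_j}{n_j-1}\|x_i-y_j\|^2.$$

We call $H_i=\min_{l\ne\pi(i)}H_{il}$ the *margin* of $i$. If $\pi'$ differs from $\pi$ exactly on a set $S$ of size $s$, define the interaction $I(\pi,\pi')$ by

$$F(\pi')-F(\pi)=\sum_{i\in S}H_{i\pi'(i)}-I(\pi,\pi'). \tag{3}$$

Let $E$ have columns $e_i=x_i-y_{\pi(i)}$, and let $Q$ be $E^TE$ with its diagonal set to zero. Let $D_-$ and $D_+$ be the smallest and largest distances between centroids. Put $\nu=\min_jn_j$, $R=D_++\max_i\|e_i\|$ and

$$\phi(s)=\frac{16RD_+\sqrt s+8D_+^2s}{\nu}+\frac{8R^2s}{\nu^2}.$$

**Proposition 2.1.** *Let $u_j\in\mathbb R^n$ have entries $u_{ij}=\mathbf 1_{\pi'(i)=j}-\mathbf 1_{\pi(i)=j}$. Let $r_j=\sum_iu_{ij}(x_i-y_j)$, and let $n_j'$ be the cluster sizes of $\pi'$. Then*

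$$F(\pi')-F(\pi)=\sum_{i\in S}\big(\|x_i-y_{\pi'(i)}\|^2-\|x_i-y_{\pi(i)}\|^2\big)-\sum_j\frac{\|r_j\|^2}{n'_j}. \tag{4}$$

*If $s\le\nu/2$, then*

$$|I(\pi,\pi')|\le\frac4\nu\sum_j|u_j^TQu_j|+s\,\phi(s). \tag{5}$$

*Proof.* The centroids of $\pi'$ are $y_j+r_j/n_j'$, which gives (4). Hence

$$I=\sum_j\Big(\frac{\|r_j\|^2}{n_j'}-\sum_i\frac{u_{ij}^2\|x_i-y_j\|^2}{n_j+u_{ij}}\Big).$$

Put $s_j=\|u_j\|^2\le s$ and $q_j=u_j^TQu_j$, so that $\sum_js_j=2s$. We have

$$\|r_j-Eu_j\|\le s_jD_+,\qquad \|Eu_j\|^2=q_j+\sum_iu_{ij}^2\|e_i\|^2,\qquad \big|\|x_i-y_j\|^2-\|e_i\|^2\big|\le2RD_+.$$

Using $\|Eu_j\|\le R\sqrt{s_j}+\sqrt{|q_j|}$, we obtain

$$\Big|\|r_j\|^2-\sum_iu_{ij}^2\|x_i-y_j\|^2\Big|\le2|q_j|+s_j\big(4RD_+\sqrt s+2D_+^2s\big).$$

Finally $n_j'\ge\nu/2$, and $|1/n_j'-1/(n_j+u_{ij})|\le4s/\nu^2$. Summing over $j$ gives (5). ∎

**Proposition 2.2.** *Write $X=Y+E$, where the columns of $Y$ are constant on the classes of $\pi$. Suppose that these $k$ values are at mutual distance at least $D$, and that each class has at least $\nu$ points. Let $Y'$ be constant on the classes of $\pi'$, with $\|X-Y'\|_F^2\le\|E\|_F^2+t$ for some $t\ge0$. If*

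$$s_0:=(32k\|E\|^2+8t)/D^2<\nu,$$

*then, after renaming its labels, $\pi'$ is within distance $s_0$ of $\pi$.*

*Proof.* The matrix $Y-Y'$ has rank at most $2k$. Thus $\|Y-Y'\|_F^2\le2\sqrt{2k}\|E\|\,\|Y-Y'\|_F+t$, which implies $\|Y-Y'\|_F^2\le s_0D^2/4$. Each of the $k$ disjoint open balls of radius $D/2$ around the values of $Y$ therefore contains a value of $Y'$, and so exactly one. Name the labels accordingly. Every point with different labels then contributes at least $D^2/4$ to $\|Y-Y'\|_F^2$. ∎

### 2.3 A single cut and the resulting scheme

Call $\pi$ *$\tau$-stable* if $H_i\ge-\tau$ for all $i$. In that case put $\omega_i=H_i+2\tau\ge\tau$ and $\Omega=\operatorname{diag}(\omega)$. Let $\bar\omega_s$ be the mean of the $s$ smallest $\omega_i$.

Let $P_0=\{i:\omega_i\le1/d\}$ and $P_1=\{i:\omega_i>1\}$. Obtain $Q^\circ$ from $Q$ by setting the blocks $P_0\times P_1$ and $P_1\times P_0$ to zero. We use three tests, each computable in polynomial time:

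$$\begin{aligned}
&s_0:=32k\|E\|^2/D_-^2\le\nu/2,\\
&\|\Omega^{-1/2}Q^\circ\Omega^{-1/2}\|+2|P_0|R^2\le\nu/32,\\
&\phi(s)\le\bar\omega_s/4\quad\text{for }1\le s\le s_0.
\end{aligned} \tag{6}$$

**Proposition 2.3.** *Let $\pi$ be $\tau$-stable and satisfy (6). Let $r$ be the largest $s$ with $\bar\omega_s\le4\tau$, or $0$ if there is none. Then every $\pi'$ with $F(\pi')\le F(\pi)$ satisfies, after renaming its labels,*

$$F(\pi')\ge F(\pi)+\tfrac12\sum_{i\in S}(H_i-2\tau). \tag{7}$$

*Consequently $|S|\le r$ and $F^*\ge F(\pi)-\frac32r\tau$.*

*Proof.* Proposition 2.2 gives $|S|\le s_0$. Since $|Q_{ii'}|\le R^2$, the deleted blocks contribute at most $2|P_0|R^2\,u_j^T\Omega u_j$ to $|u_j^TQu_j|$. The second test therefore gives $|u_j^TQu_j|\le\frac\nu{32}u_j^T\Omega u_j$. By (5) and the third test, $|I|\le\frac12\sum_{i\in S}\omega_i$, and (7) follows from (3). The sum in (7) must be nonpositive, so $|S|\le r$. Each of its terms is at least $-3\tau$. ∎

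**Algorithm 1.** Input: $X$, $\tau>0$ and a tolerance $\epsilon\ge0$.

1. Compute a best rank-$k$ approximation $\hat X$ of $X$. Obtain $\pi$ by running a polynomial-time constant-factor k-means approximation [19] on $\hat X$.
2. While moving one point lowers $F$ by more than $\tau$, make such a move. Set $U_{\rm bound}=F(\pi)$.
3. If $\nu\ge2$, $D_->0$ and (6) holds, compute $r$ and set $L_{\rm bound}=F(\pi)-\frac32r\tau$. Otherwise set $r=n$ and $L_{\rm bound}=0$.
4. If the gap exceeds $\epsilon$, enumerate all labelings within distance $r$ of $\pi$. Return the best, with both bounds equal to its cost.

By Proposition 2.3, this is a global solver on every input.

## 3 Convergence and running time

**Theorem 3.1.** *Assume (2), fix $0<\eta<a/16$, and put*

$$\beta=d^{-a/8+\eta},\qquad m=\beta^2d^{1+\eta},\qquad\tau=m/(\beta n).$$

*Whp, steps 1–3 of Algorithm 1 take polynomial time and give $r\le Cm$. The gap is then at most $Cd^{2-3a/8+5\eta}/n$. With $\epsilon=0$, the algorithm stops in time $\exp(Cd^{1-a/4+3\eta}\log d)$.*

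### 3.1 Estimates near the generating labels

Let $G=(g_1,\dots,g_n)$ and $W=G^TG-dI$. Let $\Pi$ be the projection onto the span of the means. Whp every class of $z$ has at least $cn$ points, $\|G\|\le3\sqrt n$, and for all $i$ we have $\|g_i\|^2\le2d$ and $\|\Pi g_i\|\le C\Delta$.

Also whp, all vectors $u,v$ with supports of sizes at most $s$ and $t$, where $s\le t$, satisfy

$$\|Gu\|^2\lesssim(d+s)\|u\|^2,\qquad |u^TWv|\lesssim\sqrt{t(d+s)}\,\|u\|\|v\|. \tag{8}$$

Indeed, Gaussian singular value bounds [20] and a union bound place the singular values of every $d\times t$ submatrix within $C\sqrt{t\log n}$ of $\sqrt d$. This proves the first estimate, and the second when $t\le d$. For $t>d$, use $|u^TWv|\le\|Gu\|\|Gv\|+d\|u\|\|v\|$.

Let $Y=X-G$. Then $\|\hat X-Y\|_F^2\le8k\|G\|^2$, so the center matrix $\hat Y$ found in step 1 has $\|\hat Y-Y\|_F^2\le Cn$. For every matrix $Y'$ of rank at most $k$,

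$$\Big|\|X-Y'\|_F^2-\|G\|_F^2-\|Y-Y'\|_F^2\Big|\le2\sqrt{2k}\,\|G\|\,\|Y-Y'\|_F.$$

The initial cost is therefore at most $\|G\|_F^2+Cn$, and $F^*\ge\|G\|_F^2-Cn$. Hence step 2 makes at most $Cn/\tau$ moves.

By Proposition 2.2, the result of step 2 and all optimal labelings belong, after renaming, to the set $\mathcal B$ of labelings within distance $C_1n/\Delta^2$ of $z$. Let $\mathcal B'$ be the corresponding set with twice the radius. Every $\pi\in\mathcal B'$ satisfies

$$\nu\ge cn,\quad\|y_j-\mu_j\|\le C,\quad D_\pm\asymp\Delta,\quad R\le C\sqrt d,\quad\|E\|^2+\|Q\|\le Cn. \tag{9}$$

The first two bounds use only the class sizes of $z$ and $\|G\|\le3\sqrt n$.

The columns of $E-G$ have norm at most $C\Delta$. Expanding $E^TE-dI$ shows that it satisfies the second estimate in (8). In particular its diagonal entries are $\tilde O(\sqrt d)$, so

$$|u^TQv|\lesssim\sqrt{t(d+s)}\,\|u\|\|v\|. \tag{10}$$

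Define

$$\psi(s)=\min\{\Delta,\ \max(s,m)/(\beta n)\}.$$

Let $1\le s=O(n/\Delta^2)$, and let $\pi,\pi'\in\mathcal B'$ be at distance $s$. By (5), (9) and (10), both $\phi(s)$ and $|I|/s$ are $O(1)$, and both are $\tilde O((\sqrt{ds}+s)/n)$. Since $\beta\sqrt{d/m}=d^{-\eta/2}$, we have uniformly

$$\phi(s)=o(\psi(s)),\qquad |I(\pi,\pi')|=o(s\psi(s)). \tag{11}$$

### 3.2 Few points have small margins

**Lemma 3.2.** *Whp, an optimal labeling $\pi^*\in\mathcal B$ has at most $\beta nt$ points with $H_i\le t$, for every $t\in[\tau,\Delta]$.*

*Proof.* Condition on $z$, with all classes of size at least $cn$. Let $\mathcal G_i$ be the event that $G$ without column $i$ has norm at most $3\sqrt n$. It is independent of $g_i$, and whp all the $\mathcal G_i$ hold.

*Step 1: the distance $s$ from $\pi^*$ to $z$ is at most $\beta n$.* Apply (4) with $\pi=z$ and $\pi'=\pi^*$. Here $\|r_j\|\le\|E\|\sqrt s+D_+s\le C\sqrt{ns}$. Using the centroids of $z$, put

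$$\Lambda_i=\min_{l\ne z_i}\big(\|x_i-y_l\|^2-\|x_i-y_{z_i}\|^2\big).$$

Optimality gives $\sum_{i\in S}\Lambda_i\le Cs$, and hence $s\le\sum_i(C+1-\Lambda_i)_+$.

Omitting $x_i$ from its own centroid only decreases $\Lambda_i$. After this change, condition on the other points, on the event $\mathcal G_i$. The $l$th expression is Gaussian with mean $\|\mu_l-\mu_{z_i}\|^2+O(\Delta)$ and standard deviation $2\|\mu_l-\mu_{z_i}\|+O(1)$. The expected positive part is thus at most $C\Delta e^{-(\Delta/2-C)^2/2}=d^{-a/8+o(1)}$. Markov's inequality proves the claim.

*Step 2: apart from $o(m)$ points, $H_i\le\Delta$ implies $\|\Pi g_i\|\ge\Delta/2-C$.* Now let $y_j,n_j$ belong to $\pi^*$, and let $u_j$ describe the change from $z$. Then

$$n_j(y_j-\mu_j)=G\mathbf 1_{z=j}+Gu_j+b_j,$$

where $b_j=\Pi b_j$ and $\|b_j\|\le C\Delta\beta n$. Whp, for all $i$, the first and third terms have inner product $O(n\Delta)$ with $g_i$. For the second term, $\langle g_i,Gu_j\rangle=(Wu_j)_i+du_{ij}$.

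Suppose that $b\le\beta n$ indices have $|(Wu_j)_i|>n$. Applying (8) to their sign vector and $u_j$ gives $b\lesssim\beta^2(d+b)$. Thus there are only $\tilde O(\beta^2d)=o(m)$ such indices. For all other points $\langle g_i,y_j-\mu_j\rangle=O(\Delta)$, so

$$H_{il}=\|x_i-\mu_l\|^2-\|x_i-\mu_{\pi^*(i)}\|^2+O(\Delta).$$

All $H_{il}$ are nonnegative. If $H_i\le\Delta$, two distinct labels $l$ therefore satisfy $\|x_i-\mu_l\|^2\le\|x_i-\mu_{z_i}\|^2+C\Delta$. One of them differs from $z_i$, which forces $\|\Pi g_i\|\ge\Delta/2-C$.

*Step 3: isolation.* Fix $i$ and $j\ne l$, and condition on the other points, on the event $\mathcal G_i$. Define

$$\Phi_j(x)=\min_\pi\Big(F(\pi)+\frac{n_j}{n_j+1}\|x-y_j\|^2\Big),$$

where $\pi$ ranges over labelings of the other points within distance $C_1n/\Delta^2$ of $z$. If $\pi^*(i)=j$ and $H_{il}\le t$, then $0\le\Phi_l(x_i)-\Phi_j(x_i)\le t$.

Let $v$ be the unit vector along $\mu_l-\mu_j$. As long as $|\langle g_i,v\rangle|\le\sqrt n$, every function in the minimum defining $\Phi_j$ has derivative $2\langle x-\mu_j,v\rangle+O(1)$ along $v$. Thus $\Phi_j-\Phi_l$ increases at rate at least $1$. Given the other coordinates of $g_i$, the event above confines $\langle g_i,v\rangle$ to an interval of length $t$.

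Bound the indicator of $\|\Pi g_i\|\ge\Delta/2-C$ by

$$\exp\Big(\tfrac12(1-1/\Delta)\big(\|\Pi g_i\|^2-(\Delta/2-C)^2\big)\Big)$$

and integrate. Both events hold with probability at most $t\,d^{-a/8+o(1)}$. Apply Markov's inequality at $O(\log n)$ dyadic values of $t$. The $o(m)$ exceptions from step 2 are absorbed because $m=\beta n\tau$. ∎

Take $t=\psi(s)/2$ in the lemma. It shows that any $s\ge2m$ margins of $\pi^*$ sum to at least $s\psi(s)/4$. By (3) and (11), every $\pi'\in\mathcal B'$ at distance $s\ge2m$ from $\pi^*$ satisfies

$$F(\pi')-F^*\ge s\psi(s)/5. \tag{12}$$

**Lemma 3.3.** *Whp, every $\tau$-stable $\pi\in\mathcal B$ has at most $100\beta nt$ points with $\omega_i\le t$, for every $0<t\le\Delta/100$.*

*Proof.* Let $s$ be the distance from $\pi$ to $\pi^*$. Stability and (11) give $F(\pi)-F^*\le s\tau+o(s\psi(s))$. Comparing with (12) yields $s\le6m$ and $F(\pi)-F^*\le7m\tau$.

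There is nothing to prove for $t<\tau$. Otherwise, suppose that $b=\lceil100\beta nt\rceil\ge100m$ points have $\omega_i\le t$. Move each to its best alternative label. The result $\pi'$ lies in $\mathcal B'$ and is at distance at least $b/2$ from $\pi^*$. Hence

$$b\psi(b)/20\le F(\pi')-F^*\le7m\tau+bt+o(b\psi(b)).$$

This is impossible, since $\psi(b)\ge100t$ and $7m\tau\le bt$. ∎

### 3.3 Proof of Theorem 3.1

Let $\pi$ be the result of step 2. By Lemma 3.3, its $i$th smallest weight is at least $\psi(i)/100$. Thus $\bar\omega_s\ge\psi(s)/400$, which gives $r\le1600m$ once the tests pass. The first and third tests follow from (9) and (11). Also $|P_0|R^2\le C\beta n=o(n)$.

It remains to bound $\|\Omega^{-1/2}Q^\circ\Omega^{-1/2}\|$. Split the indices with $\omega_i\le\Delta/100$ into $O(\log n)$ classes. Choose each class inside a range $(t/2,t]$ and on one side of each threshold $1/d$ and $1$. The remaining indices form a top class, contained in $P_1$. There are three types of nonzero block.

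- For two lower classes with parameters $t\le t'$, estimate (10) bounds the norm by $\tilde O\big(\sqrt{\beta n(d/t+\beta n)}\big)$. Since $t\ge\tau$, this is $\tilde O\big(n\sqrt{d^{-\eta}+\beta^2}\big)$.
- For a lower class and the top class, we have $t>1/d$. The norm is $\tilde O\big(\sqrt{n(d^2+\beta n)}\big)$.
- For the top class with itself, the norm is at most $100\|Q\|/\Delta=o(n)$.

The first two bounds are at most $nd^{-c}$, because $A>2$. The sum over all blocks is therefore $o(n)$, and the second test passes. Finally, step 4 examines at most $(kn)^r$ labelings. ∎

## 4 Lower bounds

In this section $k=2$, the weights are equal, and the means are $\pm\frac\Delta2\mathbf e_1$. Labels are signs, $x^{(1)}$ is the first coordinate of $x$, and $\mathsf P$ is the law of one point. The density of $\Delta x^{(1)}$ at zero is

$$\rho=\frac{e^{-\Delta^2/8}}{\sqrt{2\pi}\,\Delta},\qquad\text{and we put}\qquad \epsilon_*=\frac{\rho^3d^2}{n}=\frac{d^{2-3a/8+o(1)}}{n}.$$

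### 4.1 The hardness assumption

Fix $\gamma>1$ and $0<b<1$. In the *spiked Wishart problem* we observe $\lceil M/\gamma\rceil$ vectors in $\mathbb R^M$. Under the null law they are independent standard Gaussians.

Under the planted law, first draw $\xi\in\mathbb R^M$ with independent entries, equal to $1/2$ with probability $4/5$ and to $-2$ otherwise. These entries have mean zero and variance one. Then draw the vectors independently from $\mathcal N(0,I-b\,\xi\xi^T/M)$. In the unlikely event that this matrix is not positive semidefinite, use the null law.

**Conjecture 4.1** ([16, 17]). *For all $\gamma>1$, $0<b<1$ and $\delta>0$, no randomized algorithm with running time $\exp(M^{1-\delta})$ distinguishes the two laws with error probability $o(1)$.*

This is a special case of the conjecture for i.i.d. subgaussian spikes below the spectral threshold $b^2=\gamma$. The corresponding lower bound for low-degree polynomials is proved in [16].

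**Theorem 4.2.** *There are absolute constants $\gamma>1$ and $0<b<1$ with the following property. Suppose that a global solver with tolerance $\epsilon_*$ stops whp within time $\mathcal T(d)$ on the two-cluster model satisfying (2). Then the spiked Wishart problem can be solved with error $o(1)$ in time $\mathcal T(d)+M^{O(1)}$, where $d=d(M)$ satisfies $M=d^{1-a/4+o(1)}$.*

*In particular, Conjecture 4.1 excludes $\mathcal T(d)=\exp(d^{1-a/4-\delta})$ for every $\delta>0$.*

Excluding polynomial-time solvers needs only the polynomial-time version of the conjecture.

### 4.2 Planting in a spin glass with a strong field

A GOE($N$) matrix is symmetric with independent centered Gaussian entries, of variance $1/N$ off the diagonal and $2/N$ on it. Given $h\in\mathbb R^N$, define

$$\mathcal E(\sigma)=\frac1N\Big(h^T\sigma+\frac12\sigma^TJ\sigma\Big),\qquad\mathcal E_{\max}(J)=\max_{\sigma\in\{\pm1\}^N}\mathcal E(\sigma).$$

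**Proposition 4.3.** *Let $N\to\infty$ and $p\to0$ with $p=N^{-o(1)}$. Let $\lambda=1.01$ and $M=(16\lambda+o(1))p^2N$. Suppose that the $h_i$ are i.i.d. with $|h_i|\le N^{o(1)}$. Suppose that their density is at most $(1+o(1))p$ everywhere, and equals $(1+o(1))p$ on $[-\frac1{5p},\frac1{5p}]$. Put $\mathcal E_0=\mathbb E|h_1+g|$, with $g$ an independent standard normal.*

*(a) If $J$ is GOE($N$) and independent of $h$, then whp $\mathcal E_{\max}(J)\le\mathcal E_0+o(p^3)$.*

*(b) For suitable absolute constants $\gamma,b$, a symmetric matrix $J$ can be sampled in polynomial time from $h$, $p$ and a Wishart instance of dimension $M$, with the following properties. Under the null law, $J$ is GOE($N$) and independent of $h$. Under the planted law, whp*

$$\mathcal E_{\max}(J)+\max_i|J_{ii}|\ge\mathcal E_0+p^3/2.$$

*Proof.* (a) For sign vectors with $\langle\sigma,\sigma'\rangle=qN$, the increment of $\frac12\sigma^TJ\sigma$ has variance $N(1-q^2)$. This is at most $2N(1-q)$, the variance of the increment of a standard Gaussian linear form. The Sudakov–Fernique inequality for processes with equal means [21] gives

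$$\mathbb E[\mathcal E_{\max}\mid h]\le\frac1N\sum_i\mathbb E_g|h_i+g|.$$

The fluctuations in $J$ and in $h$ are at most $N^{-1/2+o(1)}=o(p^3)$.

(b) We construct a fractional solution that nearly attains $\mathcal E_0$. We then plant an improvement on its undecided coordinates.

*Step 1: the planted block, following [16].* Sample the spectrum of a GOE($M$) matrix. Assign the smallest $\lceil M/\gamma\rceil$ eigenvalues to a uniformly random orthonormal basis of the span of the observations. Assign the others to a uniformly random orthonormal basis of its complement. The resulting matrix $B$ is GOE($M$) under the null law.

Under the planted law, the squared inner products of $\xi$ with the observations sum to at most $(1-b+o(1))M^2$. The squared least singular value of the observation matrix is at least $c_\gamma M$, as one sees by projecting onto $\xi^\perp$. The projection of $\xi$ onto their span thus has squared norm at most $(1-b+o(1))M/c_\gamma$. Choose $\gamma$ and then $b$ close enough to $1$. By the semicircle law, whp

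$$\xi^TB\xi\ge1.99M,\qquad\|B\|\le3,\qquad\operatorname{tr}B=o(M). \tag{13}$$

Given $\xi$, the law of $B$ is invariant under orthogonal maps fixing $\xi$.

*Step 2: a fractional solution.* Let $f$ be the odd function with

$$f(x)=\begin{cases}x/2,&0\le x\le1.2,\\3/5,&1.2\le x\le7.2,\\x/2-3,&7.2\le x\le8,\\1,&x\ge8.\end{cases}$$

Put $f_1=\min\{(1+|f|)/2,\ 2(1-|f|)\}$. Integration over $\mathbb R$ gives

$$\int f'^2=1,\quad\int(1-f^2)=\frac{776}{75},\quad\int|x|(1-|f|)=\frac{1756}{75},\quad\int f_1=\frac{59}5. \tag{14}$$

Write $f_p(u)=f(u/(\lambda p))$, applied entrywise to vectors.

Let $T=\lceil\log N\rceil$, and let $Z=(\zeta_1,\dots,\zeta_T)$ be a standard Gaussian $N\times T$ matrix. Start from $\alpha_0=0\in\mathbb R^T$. For $t=1,\dots,T$, set

$$v_t=f_p(h+Z\alpha_{t-1}).$$

Choose a unit vector $o_t$, orthogonal to the earlier ones, with $v_t\in\operatorname{span}(o_1,\dots,o_t)$. Let $\alpha_t$ have coordinates $\langle o_s,v_t\rangle/\sqrt N$ for $s\le t$, and zero otherwise. Then $\|\alpha_t\|\le1$, and $o_t$ depends only on $h,\zeta_1,\dots,\zeta_{t-1}$.

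We will average several functions of $(h+Z\alpha)_i$ and $(h+Z\alpha')_i$ over $i$. Their Lipschitz constants and subgaussian norms are $N^{o(1)}$. A union bound over a net of mesh $1/N$ shows that, whp, these averages are within $N^{-1/3}$ of their expectations for all $\|\alpha\|,\|\alpha'\|\le1$.

The density bound and (14) give

$$\mathbb E\big(f_p(h_1+x)-f_p(h_1+x')\big)^2\le\frac{1+o(1)}\lambda(x-x')^2.$$

Since $\|\alpha_{t+1}-\alpha_t\|^2=\|v_{t+1}-v_t\|^2/N$, it follows that

$$\|\alpha_{t+1}-\alpha_t\|^2\le0.995\|\alpha_t-\alpha_{t-1}\|^2+N^{-1/3}.$$

Hence $\|\alpha_T-\alpha_{T-1}\|\le N^{-c}$. Put $u=h+Z\alpha_{T-1}$, $v=f_p(u)$ and $q=\|\alpha_{T-1}\|^2$.

*Step 3: the matrix $J$.* Let $\mathcal I$ consist of the $M$ indices with smallest $|u_i|$, and index $B$ and $\xi$ by $\mathcal I$. Let $\Sigma=\operatorname{diag}(\operatorname{sgn}u_i)_{i\in\mathcal I}$. Form $J_1$ from a fresh GOE($N$) matrix by replacing its $\mathcal I\times\mathcal I$ block with $\sqrt{M/N}\,\Sigma B\Sigma$.

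Let $\Pi_t$ project onto the complement of $o_1,\dots,o_t$. With fresh standard normals $g'_t$, set

$$J=\frac1{\sqrt N}\sum_{t=1}^T\Big(\Pi_t\zeta_to_t^T+o_t\zeta_t^T\Pi_t+\sqrt2g_t'o_to_t^T\Big)+\Pi_TJ_1\Pi_T. \tag{15}$$

Under the null law, $J_1$ is GOE($N$) given $h$ and $Z$. By backward induction, the terms of (15) from $t$ onward are distributed, given the past, as a GOE($N$) matrix compressed to the range of $\Pi_{t-1}$. So $J$ is GOE($N$) and independent of $h$.

*Step 4: the value of $v$.* We have $\Pi_Tv=0$, and $\langle o_s,\zeta_t\rangle$ is standard normal for $s\le t$. Thus (15) gives $\frac12v^TJv=\langle v,Z\alpha_T\rangle+O(N^{1/2+o(1)})$. With $U=h_1+\sqrt q\,g$, where $q$ is held fixed in expectations,

$$\mathcal E(v)=\mathbb E[Uf_p(U)]+O(N^{-c}),\qquad q=\mathbb Ef_p(U)^2+O(N^{-c}).$$

The derivative of $\mathbb E|h_1+\sqrt s\,g|$ in $s$ is the density of $h_1+\sqrt s\,g$ at zero. Therefore $\mathcal E_0-\mathbb E|U|\le(1+o(1))p(1-q)$. Using $Uf_p(U)=|U|-|U|(1-|f_p(U)|)$ and (14), we get

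$$\mathcal E(v)\ge\mathcal E_0-\Big(\frac{776}{75}\lambda+\frac{1756}{75}\lambda^2+o(1)\Big)p^3\ge\mathcal E_0-34.5\,p^3. \tag{16}$$

*Step 5: the planted gain.* For $i\in\mathcal I$, put $a_i=f_1(u_i/(\lambda p))$ and $v_i'=\operatorname{sgn}(u_i)a_i\xi_i$. Put $v_i'=0$ elsewhere. The definition of $f_1$ ensures that $v+v'\in[-1,1]^N$.

Given $h$, $Z$ and the $g'_t$, the entries of $v'$ are independent, bounded and centered. The vector $Jv$ does not involve $J_1$. Hence whp $|\langle h+Jv,v'\rangle|\le N^{1/2+o(1)}$ and $|\langle o_t,v'\rangle|\le N^{o(1)}$. Since $\|J_1\|\le C$,

$$\mathcal E(v+v')=\mathcal E(v)+\frac1{2N}\sqrt{\frac MN}\;\tilde v^TB\tilde v+o(p^3),\qquad\tilde v=(a_i\xi_i)_{i\in\mathcal I}.$$

The density of $U$ near zero is $(1+o(1))p$. Approximating indicators by Lipschitz functions, we find that $(1+o(1))M$ indices have $|u_i|<8\lambda p$. By (14), the mean of the $a_i$ therefore tends to $59/80$. Thus $\tilde v=(59/80+o(1))\xi+v^\perp$ with $v^\perp\perp\xi$.

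By the invariance in step 1, we may treat the direction of $v^\perp$ as uniform in $\xi^\perp$ and independent of $B$. By (13), it then contributes $o(M)$ to $\tilde v^TB\tilde v$. The gain is at least

$$\big(0.995\,(59/80)^2(16\lambda)^{3/2}-o(1)\big)p^3\ge35.1\,p^3,$$

which exceeds the loss in (16) by more than $p^3/2$.

Finally, round $v+v'$ to independent signs with these means. The expected value of $\mathcal E$ changes by at most $\max_i|J_{ii}|$. ∎

### 4.3 Isolating the points near the boundary

We label the sample in stages, leaving unlabeled the points in a shrinking slab. Put $K=\exp(\sqrt{\log d})$ and

$$w_t=2^{t_*-t}K^2\rho d/n,$$

where $t_*=O(\log d)$ is the largest integer for which $w_0\le d^{-1/2}$.

Start with $U_0=\{1,\dots,n\}$ and $y_\pm^0=\pm\mathbb E|x^{(1)}|\,\mathbf e_1$. Define

$$\ell_t(x)=\tfrac12\big(\|x-y^t_-\|^2-\|x-y^t_+\|^2\big).$$

At stage $t=0,\dots,t_*$, each $i\in U_t$ with $|\ell_t(x_i)|>w_t$ receives the label $\operatorname{sgn}\ell_t(x_i)$. The remaining indices form $U_{t+1}$, and $y_\pm^{t+1}$ are the centroids of all points labeled so far.

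The *history* at time $t$ consists of $U_t$ and the points outside it. Given the history, the points of $U_t$ are i.i.d. from $\mathsf P$ conditioned on

$$\mathcal R_t=\bigcap_{s<t}\{|\ell_s|\le w_s\}.$$

Let $V_t$ be the span of $\mathbf e_1$ and the $y_\pm^s$ with $s\le t$. The components of these points orthogonal to $V_t$ are standard Gaussian and independent of their components in $V_t$.

Call $x$ *regular* at time $t$ if its component in $V_t$ has norm at most $\log^2d$. Since $\dim V_t=O(\log d)$, the irregular points have $\mathsf P$-measure $n^{-\omega(1)}$.

**Lemma 4.4.** *Whp the following hold.*

*(i) For $0\le t\le t_*$, we have $\mathsf P(\mathcal R_{t+1})=(2+o(1))\rho w_t$ and $|U_{t+1}|=(2+o(1))\rho nw_t$.*

*(ii) For $1\le t\le t_*+1$, extend the labels outside $U_t$ arbitrarily to any subset of $U_t$. The resulting centroids are within $\tilde O(w_t/K)$ of $y_\pm^t$, and the cluster sizes are $n/2+o(n/\sqrt d)$.*

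*(iii) For all $t$, we have $\|y_\pm^{t+1}-y_\pm^t\|\lesssim w_t/K$, and all points of $U_t$ are regular at time $t$.*

*Proof.* We argue by induction. Suppose that the centroid bound in (iii) holds before stage $t$. Then $y_\pm^t=\pm\frac\Delta2\mathbf e_1+O(d^{-c})$. Under $\mathsf P$, the variable $\ell_t(x)$ is therefore a mixture of two normals with density $(1+o(1))\rho$ on $[-2w_0,2w_0]$. For regular $x$ and $s<t$, summing the centroid bounds gives

$$|\ell_t(x)-\ell_s(x)|\lesssim w_s/K. \tag{17}$$

Thus $\mathcal R_{t+1}$ and $\{|\ell_t|\le w_t\}$ contain the same regular points, which gives the measure in (i).

Given the history, $|U_{t+1}|$ is binomial with parameters $|U_t|$ and $\mathsf P(\mathcal R_{t+1})/\mathsf P(\mathcal R_t)$. Its mean is at least $d^c$. The relative errors are polynomially small, so their sum over all stages is $o(1)$. This proves (i). Regularity follows by a union bound.

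The labeling $\sigma_i^0=\operatorname{sgn}x_i^{(1)}$ has cluster sizes $n/2+\tilde O(\sqrt n)$ and extends the labels outside $U_1$. Since $|U_1|=o(n/\sqrt d)$, the size claim follows. By (8), labeling a subset of $U_t$ moves a centroid by

$$\tilde O\big((\sqrt{d|U_t|}+|U_t|)/n\big)=\tilde O\big(\sqrt{\rho w_td/n}+\rho w_t\big)=\tilde O(w_t/K).$$

This proves (ii), and the centroid bound in (iii) for $t\ge1$. For $t=0$, the centroids of $\sigma^0$ are within $\tilde O(\sqrt{d/n})$ of $y^0_\pm$, and $\sqrt{d/n}\le w_0/K$ because $A>2$. Now apply (ii) to $\sigma^0$ with $t=1$. ∎

The next lemma shows that these greedy decisions agree with the global optimum.

**Lemma 4.5.** *Whp every optimal labeling agrees, up to a global sign, with all labels assigned by this procedure.*

*Proof.* We first locate an optimum $\sigma^*$. Let $s$ be its distance from $\sigma^0$, and let $D$ be the larger distance of its centroids from $y_\pm^0$. By step 1 of Lemma 3.2, we may choose its sign so that $s\le nd^{-c}$. By (8),

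$$D\lesssim s/n+\sqrt{d/n}.$$

An optimal labeling is given by the bisector of its centroids. Fix any two centers within $D$ of $y^0_\pm$. Their bisector disagrees with $\operatorname{sgn}x^{(1)}$ only if $|x^{(1)}|\le|\zeta|$, where $\zeta$ is a Gaussian independent of $x^{(1)}$ whose mean and standard deviation are $\tilde O(D)$. The density of $x^{(1)}$ at $u$ is at most $\Delta\rho e^{\Delta|u|/2}$, so this event has probability $\tilde O(\rho D)$.

Symmetric differences of halfspaces have VC dimension $O(d)$. Uniform convergence [20] gives $s/n\lesssim\rho D+\sqrt{d/n}$. Combining the two bounds,

$$D+s/n\lesssim\sqrt{d/n}. \tag{18}$$

Now fix $t$ and $i\in U_t$, and put $D_t=w_t/\sqrt K$. Let $\mathcal P$ be the family of labelings of the other $n-1$ points with centroids within $D_t$ of $y_\pm^t$ and cluster sizes within $n/\sqrt d$ of $n/2$. If $\sigma^*$ agrees with the labels outside $U_t$, its restriction belongs to $\mathcal P$. This follows from (18) for $t=0$, and from Lemma 4.4 otherwise.

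Condition on the history, on all other points, and on the component of $x_i$ in $V_t$. This fixes $\mathcal P$. The component $x^\perp$ of $x_i$ orthogonal to $V_t$ is still standard Gaussian.

For $\sigma\in\mathcal P$, adding $x_i$ with label $\pm$ costs

$$\frac{n_\pm}{n_\pm+1}\|x_i-y_\pm(\sigma)\|^2=\|x_i-y_\pm^t\|^2-2\langle x^\perp,y_\pm^\perp(\sigma)\rangle-\frac{2d}n+\tilde O(D_t).$$

Here we used regularity, $\|x_i\|^2=d+\tilde O(\sqrt d)$ and $\sqrt d/n\le D_t$.

The vector $\bar y=(n_+y_+^\perp+n_-y_-^\perp)/n$ does not depend on $\sigma$. Put $v(\sigma)=(y_+^\perp-y_-^\perp)/2$. Then

$$\|v(\sigma)\|\le D_t,\qquad y_\pm^\perp=\bar y\pm v(\sigma)+O(D_t/\sqrt d).$$

Up to a term common to both signs, the least total cost over $\mathcal P$ with label $\pm$ is therefore

$$\mp\ell_t(x_i)+\Psi(\pm x^\perp)+\tilde O(D_t),\qquad\Psi(x)=\min_{\sigma\in\mathcal P}\big(F(\sigma)-2\langle x,v(\sigma)\rangle\big).$$

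The function $\Psi(x)-\Psi(-x)$ is odd and $4D_t$-Lipschitz. By Gaussian concentration, its value at $x^\perp$ is $\tilde O(D_t)=o(w_t)$ with probability $1-n^{-\omega(1)}$. If $|\ell_t(x_i)|>w_t$, the label $\operatorname{sgn}\ell_t(x_i)$ is then strictly better. A union bound over $i$ and $t$, followed by induction on $t$, finishes the proof. ∎

### 4.4 Proof of Theorem 4.2

Given a Wishart instance of dimension $M$, choose the least $d\ge 2$ with $64\lambda\rho^2d\ge M$. Then $M=(1+o(1))64\lambda\rho^2d=d^{1-a/4+o(1)}$, and $n$ is polynomial in $M$. Draw a sample $X$ from the mixture and run the procedure of Section 4.3.

Write $U,V,\ell,y_\pm$ for the objects at time $t_*+1$, and put

$$N=|U|,\quad d'=d-\dim V,\quad\theta=\frac{2\sqrt{Nd'}}n,\quad p=\frac{\sqrt2}K,\quad h_i=\frac{\ell(x_i)}\theta\ \ (i\in U).$$

By Lemma 4.4,

$$N\sim2K^2\rho^2d,\qquad M\sim16\lambda p^2N,\qquad\theta Np^3\sim16\epsilon_*. \tag{19}$$

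Condition on a history satisfying the estimates of Lemma 4.4, and on regularity of the points of $U$. The $h_i$ are then i.i.d. By (17), the regular part of $\mathcal R_{t_*+1}$ lies in $\{|\ell|\le2w_{t_*}\}$ and contains all regular points with $|\ell|\le w_{t_*}/2$. Under $\mathsf P$, regularity has probability $1-o(1)$ given any such value of $\ell$. Since $\theta\rho/\mathsf P(\mathcal R_{t_*+1})\sim p$ and $w_{t_*}/\theta\sim1/(2p)$, the hypotheses of Proposition 4.3 hold.

*The remaining problem is a spin glass.* Let $X^\perp\in\mathbb R^{d'\times N}$ contain the components orthogonal to $V$ of the points of $U$. This matrix is standard Gaussian and independent of the rest of the data. Define $\tilde J$ by

$$(X^\perp)^TX^\perp=d'I+\sqrt{Nd'}\,\tilde J.$$

We compare its spectrum with that of a GOE matrix, using the models of Dumitriu and Edelman [22].

- A GOE($N$) matrix multiplied by $\sqrt N$ has the spectral law of a tridiagonal matrix with $\mathcal N(0,2)$ diagonal and off-diagonal $\chi_{N-1},\dots,\chi_1$.
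- The matrix $(X^\perp)^TX^\perp$ has the spectral law of $LL^T$, where $L$ is bidiagonal with diagonal $\chi_{d'},\dots,\chi_{d'-N+1}$ and subdiagonal $\chi_{N-1},\dots,\chi_1$.

The entries within each model are independent. Use the same $\chi_{N-1},\dots,\chi_1$ in both. The normalized tridiagonal matrices then differ in norm by $\tilde O(N^{-1/2}+\sqrt{N/d})$. By Gaussian concentration, the ordered GOE eigenvalues are within $\tilde O(N^{-1/2})$ of their means. Hence, whp, the ordered eigenvalues of $\tilde J$ are within $d^{-c}$ of those of an independent GOE($N$) matrix, and $\|\tilde J\|\le3$.

Complete the labeling by $\sigma\in\{\pm1\}^U$. Put $r_\pm=\sum_{i\in U,\sigma_i=\pm}(x_i-y_\pm)$, and let $n_\pm$ be the final cluster sizes. As in (4), the cost is a constant minus

$$\sum_{i\in U}\sigma_i\ell(x_i)+\sum_\pm\|r_\pm\|^2/n_\pm.$$

We have $1/n_\pm=2/n+O(1/(n\sqrt d))$. By regularity,

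$$\sum_\pm\|r_\pm\|^2=\tfrac12\big(\|X^\perp\mathbf 1\|^2+\|X^\perp\sigma\|^2\big)+\tilde O(N^2)=O(Nd).$$

So, for a computable $F_0$ and uniformly in $\sigma$, the cost is

$$F_0-\theta\Big(h^T\sigma+\tfrac12\sigma^T\tilde J\sigma\Big)+\tilde O\Big(\frac{N^2+N\sqrt d}n\Big). \tag{20}$$

The error is at most $\theta Nd^{-c}=o(\epsilon_*)$. The only property of $X^\perp$ used in (20) is $\|\tilde J\|\le3$.

*The reduction.* Construct $J$ by Proposition 4.3(b). Let $O$ be its matrix of eigenvectors, in decreasing order of eigenvalue and with independent random signs. In an ordered singular value decomposition of $X^\perp$, replace the right singular vectors by $O$. Call the modified data $X'$. From now on $\tilde J$, $F_0$ and $F^*$ refer to $X'$.

The history and $h$ are unchanged, and $\tilde J$ now has the same eigenvectors as $J$. Run the solver on $X'$ for time $\mathcal T(d)$. Answer "null" if it stops and

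$$\|\tilde J-J\|+\max_i|J_{ii}|\le p^4,\qquad L_{\rm bound}\ge F_0-\theta N\mathcal E_0-4\epsilon_*. \tag{21}$$

Otherwise answer "planted". To evaluate (21), replace $\mathcal E_0$ by the mean of $|h_i+g_i''|$ with fresh standard normals $g''_i$. This introduces an error $o(p^3)$.

Under the null law, $O$ is Haar distributed and independent of $X$ given $N$. Thus $X'$ has the law of a mixture sample, and the solver stops whp. The first condition in (21) follows from the spectral comparison and the GOE law of $J$. Lemma 4.5, (20) and Proposition 4.3(a) give

$$F^*\ge F_0-\theta N\mathcal E_0-o(\epsilon_*).$$

Since $L_{\rm bound}\ge F^*-\epsilon_*$, the second condition holds too.

Under the planted law, suppose that the first condition holds. Then (19), (20) and Proposition 4.3(b) give, whp,

$$F^*\le F_0-\theta N\mathcal E_0-(8-o(1))\epsilon_*.$$

The solver's bound satisfies $L_{\rm bound}\le F^*$ on every input, so the second condition fails. Both error probabilities are therefore $o(1)$. ∎

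### 4.5 Outer approximations

The method of [1] minimizes $c_0-\sum_j\|\hat z_j\|^2/n_j$, where $c_0=\|X\|_F^2$. Its feasible set is the polytope $\mathcal F$ of cluster sums $\hat z_j$ and sizes $n_j$ of fractional assignments. A standard covering argument [23] shows that outer approximations of $\mathcal F$ cannot match Theorem 3.1.

**Proposition 4.6.** *In the two-cluster model, whp every polyhedron containing $\mathcal F$ on which this objective is at least $F^*-n$ needs at least $\exp(cd/\log d)$ inequalities.*

*Proof.* Restrict to $n_1=n_2=n/2$ and $\hat z_{1,2}=\frac n2(\bar x\pm v)$, where $\bar x$ is the sample mean. The objective becomes $c_0-n\|\bar x\|^2-n\|v\|^2$. Since $F^*\ge c_0-2\|X\|^2\ge c_0-Cn\Delta^2$, this section of the polyhedron lies in a ball of radius $C\Delta$.

The section of $\mathcal F$ is $\{X\sigma/n:\sigma\in[-1,1]^n,\ \mathbf 1^T\sigma=0\}$. By linear programming duality, its support function at a unit vector $u$ is $\min_t\frac1n\sum_i|\langle x_i,u\rangle-t|$. By uniform convergence, whp every slab of width one contains at most half the points. This section therefore contains the ball of radius $1/4$.

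Each valid inequality thus removes at most a fraction $\exp(-cd/\Delta^2)$ of the sphere of radius $2C\Delta$. The whole sphere must be removed. ∎

## 5 Discussion

In the regime (2), increasing the separation lowers the exponent of exact optimization from $d$ to $de^{-\Delta^2/4}$, up to a factor $d^{o(1)}$. Under Conjecture 4.1, no global solver does better on two equal clusters. The hardness lies in the last part of the optimality gap. Since $F^*$ is of order $nd$, any fixed relative tolerance is reached in polynomial time.

Theorem 4.2 uses the validity of the lower bound on atypical inputs. It leaves open whether the optimum can be found faster when no certificate is required.

The condition $A>2$ enters both the spectral test and Lemma 4.5, and the exponents may differ for smaller samples. Constant separation and a growing number of clusters are also not covered. The results are asymptotic, and the constants in (6) have not been tuned for computation.
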